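\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{palatino}
\usepackage{geometry}
\usepackage[colorlinks, citecolor={blue}]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{main}{Theorem}

\theoremstyle{definition}
\newtheorem{invisimark}[thm]{}

\numberwithin{equation}{section}

\newcommand{\Ft}{\widetilde F}
\newcommand{\mt}{\widetilde m_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Approximately when should you clean your room? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Martin and Shankar solved an approximate version of their search with cleanup problem, for $n \ge 5$ equally used objects with complete memory and numbered shelves, by confining the optimal cleanup point to two consecutive integers. Their proof includes a direct computation for $n \le 4050$. We give a short proof that treats all $n \ge 5$ at once and needs no machine computation.
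\end{abstract}

\maketitle

\section*{Introduction}

Imagine that you own $n$ books, kept in order on your shelves, and that each book you take down ends up in a pile on your desk. A small pile is convenient, since the books in it are quick to find and you have put off reshelving them. A large pile is not, since you have to hunt through it one book at a time. How large should you let it get?

Martin and Shankar \cite{MS} turned this question into an optimization problem. In their simplest model, they introduced an explicit approximation to the average cost of a search, and their main theorem says that for $n \ge 5$ this approximation is smallest at one of two specified pile sizes, both near $3\log_2 n$. The purpose of this note is to prove the same theorem more simply. One summation by parts rewrites the change in cost from one pile size to the next as a sum whose terms all have the same sign whenever we need to know that sign. The only numerical check on the size of $n$ is made by hand, at $n=5$.

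In Section \ref{setup-sec} we state the problem and the theorem, and compare the two proofs. Section \ref{cost-sec} contains the summation by parts, together with an elementary estimate for the cost of a binary search. The theorem is deduced in Section \ref{proof-sec}. The notation is collected in Appendix \ref{app}.

\section{General Setup}\label{setup-sec}

\subsection{The Statement of the Problem}\label{problem-sec}\hfill

We work in the model $\mathcal M_4$ of \cite{MS} (complete memory, numbered shelves), with the uniform distribution. At each step you need one of the $n$ books, chosen independently and uniformly at random. If it is on the shelves, you find it by a binary search, at cost
\[
b(n) = \Bigl(1+\frac1n\Bigr)\log_2(n+1)-1,
\]
and afterwards leave it in the pile. If it is already in the pile, and the pile has $j$ books, you find it at cost $\frac{j+1}2$. Once the pile has $m$ books, where $1 \le m \le n$, you reshelve them all, at cost $b(n)$ each.

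While the pile has $j$ books, you make on average $\frac j{n-j}$ searches in the pile, followed by one search on the shelves. So the expected number of searches up to the cleanup is
\[
L_m = \sum_{j=0}^{m-1}\frac n{n-j}.
\]
The \emph{approximate cost} of \cite[Section 4]{MS} is the expected total cost divided by $L_m$, namely
\begin{equation}\label{F-def}
\Ft(m) = \frac1{L_m}\sum_{j=0}^{m-1}\Bigl(2b(n)+\frac{j+1}2\cdot\frac j{n-j}\Bigr).
\end{equation}
Only the formula \eqref{F-def} will be used below.

\medskip
\noindent
{\bf Problem.} Locate $\mt(n)$, the smallest $m\in\{1,\dots,n\}$ at which $\Ft(m)$ attains its minimum.

\subsection{Overview}\hfill

The following is \cite[Theorems 3 and 4.2]{MS}. (Here and below, numbering and comparisons refer to the arXiv version of that paper.)

\begin{main}[Martin--Shankar]\label{main}
If $n\ge5$, then
\[
3b(n)-\tfrac32 \le \mt(n) < 3b(n)+\tfrac12 .
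\]
Equivalently, $\mt(n)-\lceil 3b(n)-\frac32\rceil$ is $0$ or $1$.
\end{main}

Martin and Shankar reduce the comparison of $\Ft(m)$ and $\Ft(m+1)$ to the sign of the sum in \eqref{MS-sum} below. They then separate the positive terms of this sum from the negative ones, and compare the two parts by means of cubic polynomials. For the lower bound this comparison requires $n\ge5m^2$, so they settle the range $n\le4050$ by direct computation. We know of no other proof.

We start from their sum, which we rederive by comparing a marginal cost with an average cost. This is a standard device for replacement problems (see, e.g., \cite{Berg}). The new step is the identity \eqref{parts}, after which both bounds can be read off term by term.

\section{Expectation costs}\label{cost-sec}

\subsection{The cost of waiting for one more book}\label{step-sec}\hfill

\begin{lemma}\label{step-lem}
Let $1\le m<n$, and for $0\le j<m$ put
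\[
w_j=\frac{m-j}{n-j}, \qquad \eps_j=\frac{j(m+1-j)}{4(n+1-j)}.
\]
Then $\Ft(m+1)-\Ft(m)$ is a positive multiple of
\begin{equation}\label{key}
\sum_{j=0}^{m-1} w_j\bigl(m+\tfrac12-3b(n)+\eps_j\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $b=b(n)$ and $c(j)=2b+\frac{j(j+1-4b)}{2n}$. The $j$-th summand in \eqref{F-def} is $\frac n{n-j}\,c(j)$, so $\Ft(m)$ is the average of $c(0),\dots,c(m-1)$ with weights $\frac n{n-j}$. Passing to $\Ft(m+1)$ adds the value $c(m)$ to this average, with positive weight. Hence $\Ft(m+1)-\Ft(m)$ is a positive multiple of
\begin{equation}\label{MS-sum}
c(m)-\Ft(m)=\frac1{L_m}\sum_{j=0}^{m-1}\frac{n\,(c(m)-c(j))}{n-j}
=\frac1{2L_m}\sum_{j=0}^{m-1}w_j\,(m+j+1-4b).
\end{equation}

Now let $g(j)=j(m-j)(m+1-j)$. Then $g(0)=g(m)=0$ and $g(j)-g(j+1)=(m-j)(3j+1-m)$, so summation by parts gives
\begin{equation}\label{parts}
\sum_{j=0}^{m-1}w_j\,(3j+1-m)
=\sum_{j=0}^{m-1}g(j)\Bigl(\frac1{n-j}-\frac1{n+1-j}\Bigr)
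=4\sum_{j=0}^{m-1}w_j\eps_j .
\end{equation}
Since $3(m+j+1-4b)=4(m+\frac12-3b)+(3j+1-m)$, the last sum in \eqref{MS-sum} is $\frac43$ times \eqref{key}.
\end{proof}

\subsection{The cost of a binary search}\hfill

We extend $b$ to positive real arguments by the same formula.

\begin{lemma}\label{b-lem}
For $x\ge5$, we have \ $3b(x)+\frac72<2\sqrt{4x+5}\le x+5$.
\end{lemma}

\begin{proof}
After squaring, the second inequality reads $(x-1)(x-5)\ge0$. The first holds at $x=5$: from $3^5<2^8$ we get $\log_2 6<\frac{13}5$, so $3b(5)+\frac72=\frac{18}5\log_2 6+\frac12<10$. It persists for $x>5$ because its right side grows faster than its left. Indeed, $b(x)=\log_2(x+1)+\frac1x\log_2(x+1)-1$, and the middle term is decreasing by concavity of the logarithm. Using $\ln2>\frac23$, we obtain for $x\ge5$
\[
3b'(x)<\frac9{2(x+1)}<\frac8{x+5}\le\frac4{\sqrt{4x+5}}=\frac d{dx}\,2\sqrt{4x+5}. \qedhere
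\]
\end{proof}

\section{The approximate problem}\label{proof-sec}

\begin{proof}[Proof of Theorem \ref{main}]
We show that no minimizer of $\Ft$ violates either bound.

Suppose $3b(n)+\frac12\le m+1\le n$. Since $b(n)>\log_2 6-1>1$, we have $m\ge2$. Every term of \eqref{key} is nonnegative, and the term $j=1$ is positive. By Lemma \ref{step-lem}, $\Ft(m+1)>\Ft(m)$, so $m+1$ is not a minimizer.

Suppose instead $1\le m<3b(n)-\frac32$. By Lemma \ref{b-lem}, $m+5<2\sqrt{4n+5}\le n+5$. Thus $m<n$, and for $0\le j<m$,
\[
j(m+5-j)\le\tfrac14(m+5)^2<4n+5 .
\]
The left side is an integer, so it is at most $4n+4$. Subtracting $4j$ gives $j(m+1-j)\le4(n+1-j)$, that is, $\eps_j\le1$. Since $m+\frac12-3b(n)<-1$, every term of \eqref{key} is negative. By Lemma \ref{step-lem}, $\Ft(m+1)<\Ft(m)$, so $m$ is not a minimizer.
\end{proof}

\subsection*{Remarks}\hfill

\begin{invisimark}
Martin and Shankar observed numerically that $\mt(n)$ usually lies in the upper half of the interval in Theorem \ref{main}. Lemma \ref{step-lem} shows where this tendency comes from. Let $n$ be large and $m=\mt(n)$, so that $m=O(\log n)$ and $m<n$. Then \eqref{key} is nonnegative, hence so is one of its terms. As $\eps_j\le\frac{(m+1)^2}{16(n+2-m)}$, it follows that
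\[
\mt(n)\ge3b(n)-\tfrac12-O\Bigl(\frac{\log^2n}n\Bigr).
\]
So $\mt(n)=\lceil3b(n)-\frac12\rceil$ unless $3b(n)-\frac12$ exceeds an integer by $O(n^{-1}\log^2n)$.
\end{invisimark}

\begin{invisimark}
The original problem in \cite{MS} is to minimize the expected ratio of total cost to number of searches, whereas $\Ft$ is the ratio of the two expectations. Theorem \ref{main} concerns only $\Ft$, and we do not address the conjectures in \cite{MS} about the original problem.
\end{invisimark}

\appendix
\section{Notation guide}\label{app}

\subsubsection*{Section \ref{problem-sec}}\hfill

\begin{tabular}{ll}
$n$, $m$ & the number of books, and the pile size that triggers a cleanup \\
$b(n)$ & the cost of taking down, or of reshelving, one book \\
$L_m$ & the expected number of searches up to a cleanup ($E_m[\ell]$ in \cite{MS}) \\
$\Ft(m)$, $\mt(n)$ & the approximate cost and its smallest minimizer
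\end{tabular}

\subsubsection*{Section \ref{step-sec}}\hfill

\begin{tabular}{ll}
$c(j)$ & the expected cost of a search at pile size $j$, including later reshelving \\
$w_j$, $\eps_j$ & the weights and correction terms in \eqref{key}
\end{tabular}

\end{document}
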